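# Regression Depth at Elliptical Designs: Sharp Bounds That Do Not Depend on the Dimension

Claude

*Autonomous unpublished manuscript*

In simple regression some line always has a depth of at least one third. With $p$ coefficients the guarantee drops to $1/(p+1)$, which is best possible over all designs. We show that this loss is caused by the design and not by the response. To each nondegenerate design we attach a constant, never below $1/(p+1)$, that bounds the maximal depth from below for every response. For regression through the origin with a centered elliptical design the constant is $1/3$ for all $p\ge 2$, and no nondegenerate design guarantees more. For elliptical designs with an intercept it is at least $1/4$, a value attained when $p=3$. For log-concave designs it is at least $1/20$. If $n$ design points are sampled from a centered elliptical distribution, then with high probability every response vector admits a fit through the origin of depth at least $n/3-O(p\log n)$. These results yield dimension-free breakdown bounds for the deepest regression, without assuming a linear model.

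KEY WORDS: Breakdown value; Centerpoint theorem; Deepest regression; Elliptical distribution; Random design.

## 1. INTRODUCTION

Rousseeuw and Hubert (1999, Theorem 1) proved that every bivariate data set of size $n$ admits a line of regression depth at least $n/3$. For $p$ coefficients they conjectured the bound $n/(p+1)$, and they showed that the moment curve allows no larger constant. Amenta, Bern, Eppstein, and Teng (2000) and Mizera (2002) proved the conjecture. It was later extended to flats (Bern and Eppstein 2002; Karasev and Matschke 2014) and to partitions of the data (Schnider and Soberón 2023; Lopez and Soberón 2026). For a single response, the guaranteed fraction has remained $1/(p+1)$.

The moment curve is a very special design, since all its regressors are functions of one variable. We therefore keep the distribution of the regressors fixed, and ask how small the maximal depth can be made by choosing the response. For the most common design distributions the answer does not tend to zero with $p$.

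Section 2 introduces a constant $\delta(G)$ of the design $G$. If $G$ gives no mass to hyperplanes, or is a finite design in general position, then every response admits a fit of relative depth at least $\delta(G)$. This bound is never worse than $1/(p+1)$. For $p\geq3$ it is strictly better at every design with an everywhere positive density.

Section 3 contains the main result. For a centered elliptical design in regression through the origin, $\delta(G)=1/3$. Thus the bound for simple regression holds unchanged in every dimension, and it is sharp. With an intercept we obtain $1/3$ for multivariate Cauchy designs, $1/4$ for all elliptical designs that give no mass to hyperplanes, and $1/20$ for log-concave designs.

Section 4 treats finite samples from such designs, uniformly over all response vectors, and derives breakdown bounds. Section 5 relates the results and methods to earlier work, and Section 6 states what remains open. All proofs are in the Appendix.

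## 2. A LOWER BOUND FOR EACH DESIGN

### 2.1 Definition of the design constant

Throughout, $p\ge2$ is the number of coefficients and $w\in\mathbb R^p$ is the vector of regressors. Thus $w=(x,1)$ with $x\in\mathbb R^{p-1}$ when there is an intercept, and $w=x\in\mathbb R^p$ in regression through the origin. Let $H$ be the distribution of $(w,y)$. The distribution $G$ of $w$ is called the *design*. The regression depth of $\theta\in\mathbb R^p$ is

$$\operatorname{rdepth}(\theta,H)=\inf_{u\ne0}H\big((u'w)(y-\theta'w)\ge0\big).\tag{2.1}$$

For a data set $Z_n$ with empirical distribution $H_n$ and empirical design $G_n$, we have $\operatorname{rdepth}(\theta,Z_n)=n\operatorname{rdepth}(\theta,H_n)$.

**Definition 1.** A vector $u\neq 0$ is **admissible** for $G$ if $G(u'w=0)=0$. The design is **nondegenerate** if all $u\ne0$ are admissible. A finite design is in **general position** if $n\ge p$ and any $p$ of the $w_i$ are linearly independent.

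The design is nondegenerate whenever $x$ has a density. Put $\sigma_u(w)=1$ if $u'w>0$, and $\sigma_u(w)=-1$ otherwise. A finite family $U=(u_1,\dots,u_k)$ is *balanced* if its convex hull contains the origin. For weights $\lambda_j\ge0$ with sum 1, write

$$h_\lambda(w)=\sum_{j=1}^k\lambda_j\sigma_{u_j}(w).$$

**Definition 2.** The **design constant** of $G$ is

$$\delta(G)=\inf_U\ \max_\lambda\ \frac{1-E_G|h_\lambda|}{2},\tag{2.2}$$

where $U$ ranges over the balanced families of admissible vectors.

One may think of $u_j$ as casting a vote of weight $\lambda_j$ on the sign of the residual at $w$. Then $(1-|h_\lambda(w)|)/2$ is the weight of the minority. So $\delta(G)$ measures how much disagreement every balanced family must contain. It does not involve the response.

### 2.2 The maximal depth

**Theorem 1.** (a) If the design $G$ of $H$ is nondegenerate, there is a fit $\theta$ with

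$$\operatorname{rdepth}(\theta,H)\ge\delta(G).\tag{2.3}$$

(b) If the design of $Z_n$ is in general position, there is a fit $\theta$ with $\operatorname{rdepth}(\theta,Z_n)\ge n\,\delta(G_n)$.

(c) In both cases the design constant is at least $1/(p+1)$. If $p\ge3$ and $x$ has an everywhere positive density, then $\delta(G)>1/(p+1)$.

The conditional distribution of $y$ given $w$ is arbitrary here. For $p=2$ we recover the fraction $1/3$. The next result shows that in no dimension can such a design guarantee a larger fraction.

**Theorem 2.** (a) For every nondegenerate design there are $\beta_1,\beta_2,\beta_3\in\mathbb R^p$ such that the response

$$y=\operatorname{med}(\beta_1'w,\ \beta_2'w,\ \beta_3'w)\tag{2.4}$$

gives $\operatorname{rdepth}(\theta,H)\le1/3$ for all $\theta$.

(b) For every finite design in general position, some response of the form (2.4) gives $\operatorname{rdepth}(\theta,Z_n)\le n/3+2(p-1)$ for all $\theta$.

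## 3. DIMENSION-FREE BOUNDS

### 3.1 Regression through the origin

A random vector is *elliptical* with center $\mu$ if it can be written as $\mu+B\xi$, with $B$ nonsingular and $\xi$ spherically symmetric. The constant (2.2) is invariant under nonsingular linear maps of $w$, and it depends only on the line spanned by $w$. We therefore need less than ellipticity.

**Definition 3.** A design is **angularly elliptical** if $w\neq0$ almost surely and, for some nonsingular matrix $A$, the line spanned by $Aw$ is uniformly distributed.

Equivalently, the line spanned by $w$ follows an angular central Gaussian distribution (Tyler 1987). Such a design is nondegenerate. In regression through the origin, the class contains every elliptical $x$ with center 0 and $P(x=0)=0$. Examples are the centered Gaussian and multivariate $t$ distributions with any nonsingular scatter matrix. No moments are required.

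**Theorem 3.** If $G$ is angularly elliptical, then $\delta(G)=1/3$. Consequently, for every $p\ge2$ and every $H$ with design $G$ there is a fit $\theta$ with

$$\operatorname{rdepth}(\theta,H)\ge\frac13,\tag{3.1}$$

and for some $H$ with design $G$ no fit has a larger depth.

The proof rests on a dichotomy for balanced families at a spherical design. If two members make an angle of at least $120^\circ$, these two already disagree enough. If no two do, the weights that balance the family give $E h_\lambda^2\le1/9$. Both alternatives are tight for three coplanar vectors at equal angles, which explains why the planar constant survives.

### 3.2 Regression with an intercept

Let $x$ be multivariate Cauchy, that is, $x=\mu+Bg/g_0$ with $(g,g_0)$ standard Gaussian and $B$ nonsingular. Then $(x,1)$ is a multiple of a nonsingular linear image of $(g,g_0)$, so Theorem 3 applies. For other elliptical designs the intercept can lower the constant, but not by much.

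**Theorem 4.** (a) If $w=(x,1)$ is nondegenerate and $x$ is elliptical with any center, then $\delta(G)\ge1/4$. Hence every $H$ with this design admits a fit $\theta$ with

$$\operatorname{rdepth}(\theta,H)\ge\frac14.\tag{3.2}$$

(b) Let $p=3$, let $t$ be uniform on $[0,2\pi)$, and put $x=(\cos t,\sin t)$ and $y=\cos2t$. Then no fit has depth above $1/4$.

So $1/4$ is the largest constant that holds for all such designs in all dimensions. We do not claim that it is attained when $p>3$.

*Remark 1.* The extremal distributions in Theorems 2(a) and 4(b) have no density, but requiring one does not improve the constants. In Theorem 2(a), if $x$ has a density, add independent Gaussian noise to $y$. In Theorem 4(b), add spherical Gaussian noise to $(x,y)$. As the noise vanishes, the limit superior of the maximal depth is at most $1/3$ and $1/4$, respectively.

### 3.3 Designs without symmetry

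A comparison of two moments already gives a bound that is free of $p$.

**Theorem 5.** (a) Let $G$ be nondegenerate with finite second moments. Suppose that $(E|u'w|)^2\ge\gamma\,E(u'w)^2$ for all $u$, where $0<\gamma\le1$. Then

$$\delta(G)\ge\frac{1-\sqrt{1-\gamma}}2\ge\frac\gamma4.\tag{3.3}$$

(b) If $x$ has a log-concave density, then $\delta(G)\ge1/20$, with or without an intercept.

Part (b) covers, for instance, the uniform distribution on any convex body.

## 4. FINITE SAMPLES

### 4.1 Random designs

**Theorem 6.** There is an absolute constant $C$ with the following property. Let $w_1,\dots,w_n$ be independent with a nondegenerate distribution $G$, where $n\ge p$, and let $0<\eta<1$.

(a) With probability at least $1-\eta$, all response vectors $(y_1,\dots,y_n)\in\mathbb R^n$ satisfy

$$\max_\theta\operatorname{rdepth}(\theta,Z_n)\ \ge\ n\delta(G_n)\ \ge\ n\delta(G)-C\sqrt{n\big(p+\log(1/\eta)\big)}.\tag{4.1}$$

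(b) If $G$ is angularly elliptical, then with probability at least $1-\eta$ all response vectors satisfy

$$\max_\theta\operatorname{rdepth}(\theta,Z_n)\ \ge\ n\delta(G_n)\ \ge\ \frac n3-C\big(p\log n+\log(1/\eta)\big).\tag{4.2}$$

The responses may be chosen after the design has been observed. Taking $\eta=1/n$ in (4.2) and using Theorem 2(b), we find that the smallest maximal depth over all responses is $n/3+O(p\log n)$ with probability at least $1-1/n$. There is no term of order $\sqrt n$, because three balanced vectors have the same total disagreement at every design for which they are admissible.

### 4.2 Breakdown of the deepest regression

**Theorem 7.** Let the design of $Z_n$ be in general position. There is a bounded set, depending only on $Z_n$, that contains every deepest fit of $Z_n'$ whenever $Z_n'$ arises from $Z_n$

(a) by changing at most $n\delta(G_n)-p$ responses, or

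(b) by replacing at most $(n\delta(G_n)-p)/2$ observations with arbitrary ones.

Consider samples from an angularly elliptical design, with $p/n\to0$. By Theorem 6(a), the deepest regression asymptotically withstands any fraction below $1/3$ of outliers in $y$, and any fraction below $1/6$ of arbitrary outliers. For the designs of Theorem 4(a) the fractions are $1/4$ and $1/8$. The uncontaminated data need not follow any model.

## 5. DISCUSSION

Table 1 summarizes the population results. When $H$ has a density the maximal depth is at most $1/2$, with equality if the conditional median of $y$ is linear (Rousseeuw and Hubert 1999, Theorem 7). At an angularly elliptical design, the maximal depth thus measures linearity on the same scale, from $1/3$ to $1/2$, in every dimension.

*Table 1. Depth guaranteed for every response, at nondegenerate designs.*

| Design | Guarantee | Sharpness |
|---|---|---|
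| Arbitrary (known before) | $1/(p+1)$ | attained on the moment curve |
| Centered elliptical, no intercept | $1/3$ | attained for each design and each $p$ |
| Multivariate Cauchy, intercept | $1/3$ | attained for each design and each $p$ |
| Elliptical, intercept | $1/4$ | attained for one design with $p=3$ |
| Log-concave | $1/20$ | not claimed |

The breakdown value $1/3$ was known in all dimensions when the good data have a linear conditional median (Rousseeuw and Hubert 1999, Theorem 8; Van Aelst and Rousseeuw 2000). Without that assumption their bound is about $1/(p+1)$. Theorem 7 applies the argument of Rousseeuw and Hubert's corollary to the new depth bounds.

The closest dimension-free results that we know concern $L^1$ regression. Its resistance to outliers in $y$ is governed by the smallest part of the design that carries half of $E|u'w|$ for some $u$ (He, Jurečková, Koenker, and Portnoy 1990). For Gaussian designs without an intercept this fraction is about $0.239$ (Dwork, McSherry, and Talwar 2007). By the optimality condition of the $L^1$ fit, the same quantity bounds its depth from below. Theorem 5 is in this spirit, whereas the sharp constants of Theorems 3 and 4 need different arguments.

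Several of our tools are borrowed. Amenta et al. (2000) used Brouwer's theorem to find deep fits, and Mizera (2002) used a degree argument for a vector field. The proof of Theorem 1 follows that pattern, with (2.2) replacing the count by dimension. The expression of a sign disagreement as an angle goes back to Sheppard (1899). Comparing that angle with a linear function of its cosine is the device of Goemans and Williamson (1995). We use it only for angles up to $120^\circ$, where it holds with the exact constant that we need.

## 6. FURTHER DEVELOPMENTS

For a Gaussian design with an intercept and $p\ge3$, our results place the worst-case maximal depth between $1/4$ and $1/3$. We have not determined its value. More generally, $\delta(G)$ is proved to be the exact worst case only when it meets one of the upper bounds in Theorems 2 and 4(b).

It would also be of interest to remove the logarithm from (4.2), and to find sharp bounds at elliptical designs for depth quantiles and for several responses.

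## APPENDIX

### Proof of Theorem 1

We begin with (c). By Carathéodory's theorem, a balanced family contains a balanced subfamily with $k\le p+1$ members. If these are admissible, both signs occur among the $u_j'w$ almost surely. Equal weights on the subfamily then give $(1-|h_\lambda|)/2\ge1/k$. Hence the design constant is at least $1/(p+1)$.

Now let $p\ge3$ and let $x$ have a positive density. Passing to a subfamily cannot increase the maximum in (2.2). So it suffices to consider balanced families of $p+1$ unit vectors, with repetitions allowed. These form a compact set. Since $u\mapsto\sigma_u$ is continuous into $L^1(G)$, the infimum is attained at some $U$.

If $U$ has a balanced proper subfamily, its value is at least $1/p$. Otherwise its members span $\mathbb R^p$ and satisfy $\sum_j c_ju_j=0$ with all $c_j>0$. The map $w\mapsto(c_ju_j'w)_j$ is then onto the vectors with sum zero. Hence there is a nonempty open cone $K$ on which two of the $u_j'w$ are positive and the other $p-1\ge2$ are negative. With equal weights, the minority has weight $2/(p+1)$ on $K\cup(-K)$, and this set has positive probability. Therefore $\delta(G)>1/(p+1)$.

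We prove (a) and (b) together, writing $H$ and $G$ for the empirical distributions in case (b). Put $\delta=\delta(G)$. We may assume that

$$G(u'w=0)<\delta\qquad\text{for all }u\ne0.\tag{A.1}$$

Indeed, (A.1) can fail only in case (b) with $p-1\ge n\delta$, and then a fit through $p$ observations has depth at least $p>n\delta$. In both cases the admissible vectors are dense in $\mathbb R^p$.

Suppose that every fit has depth below $\delta$. For $b$ in the closed unit ball $\mathbb B$ of $\mathbb R^p$, put

$$r_b=(1-\|b\|)\,y-b'w,\qquad \Psi(u,b)=H\big((u'w)\,r_b\le0\big).$$

By Fatou's lemma, $\Psi$ is upper semicontinuous. Call $u$ a *witness* for $b$ if $u$ is admissible and $\Psi(u,b)<\delta$.

*Every $b$ has a witness.* If $\|b\|<1$, then $r_b$ is a positive multiple of the residual of $\theta=b/(1-\|b\|)$. So $\Psi(u,b)<\delta$ for some $u\neq0$, and any admissible vector close to $u$ is a witness. If $\|b\|=1$, then $\Psi(-b,b)=G(b'w=0)<\delta$ by (A.1). All admissible vectors near $-b$ are then witnesses, and by density $-b$ lies in their convex hull.

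*The convex hull of the witnesses for $b$ does not contain 0.* A witness $u$ satisfies

$$E[\operatorname{sign}(r_b)\,\sigma_u]\ge1-2\Psi(u,b)>1-2\delta.$$

So for any finite family of witnesses and any weights,

$$E|h_\lambda|\ge E[\operatorname{sign}(r_b)\,h_\lambda]>1-2\delta.$$

By (2.2), the family is not balanced.

For each admissible $u$, the set of $b$ witnessed by $u$ is open in $\mathbb B$. Choose a finite subcover, given by $u_1,\dots,u_N$, and a subordinate partition of unity $\pi_1,\dots,\pi_N$. The continuous field $V(b)=\sum_j\pi_j(b)u_j$ lies in the convex hull of the witnesses for $b$, so it never vanishes.

By Brouwer's theorem, $b\mapsto V(b)/\|V(b)\|$ has a fixed point $b$. Then $\|b\|=1$, and the convex hull of the witnesses for $b$ contains both $-b$ and a positive multiple of $b$. It therefore contains 0, a contradiction. ∎

### Proof of Theorem 2

(a) Project $w$ orthogonally on a two-dimensional subspace. Every line through the origin of this plane has probability zero. So we can choose three such lines for which each of the three pairs of opposite sectors has probability $1/3$. Scale their normals $a_1,a_2,a_3$ within the plane so that $a_1+a_2+a_3=0$. Choose the $\beta_j$ with

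$$\beta_2-\beta_3=a_1,\qquad\beta_3-\beta_1=a_2,\qquad\beta_1-\beta_2=a_3.$$

The six open sectors correspond to the six strict orderings of the $\beta_j'w$, and opposite sectors have reversed orderings. Hence each $\beta_j'w$ is the median with probability $1/3$.

For a fit $\theta$ put

$$W_j=\big\{\big((\theta-\beta_j)'w\big)(y-\theta'w)\ge0\big\}.$$

This is the event that $\theta'w$ lies in the closed interval between $\beta_j'w$ and $y$. If $\theta\ne\beta_j$, the depth of $\theta$ is at most $H(W_j)$. Since $y$ is the median, two of these intervals can meet only in $y$. So a point with a nonzero residual belongs to at most one $W_j$.

If $\theta$ differs from all $\beta_j$, a zero residual requires $(\theta-\beta_j)'w=0$ for some $j$, which has probability zero. Thus $H(W_j)\le1/3$ for some $j$. If $\theta=\beta_1$, say, then $W_2$ coincides almost surely with the event that $\beta_1'w$ is the median. So $H(W_2)=1/3$.

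(b) Choose the plane so that the projected $w_i$ are pairwise linearly independent. Choose the three lines so that they avoid these points and each pair of opposite sectors contains at most $\lceil n/3\rceil$ of them. As above, each $\beta_j$ has depth at most $\lceil n/3\rceil$. Any other $\theta$ has $z\le3(p-1)$ zero residuals by general position. Its depth is at most $z+(n-z)/3\le n/3+2(p-1)$. ∎

### Proof of Theorem 3

By invariance we may assume that the line spanned by $w$ is uniform. For unit vectors $u$ and $v$ we then have

$$d(u,v):=G(\sigma_u\ne\sigma_v)=\frac{\arccos(u'v)}\pi,\qquad E\,\sigma_u\sigma_v=1-2d(u,v),$$

as is seen by projecting $w$ on a plane that contains $u$ and $v$. Define

$$\varphi(s)=s-\tfrac49(1-\cos\pi s).$$

We claim that

$$\varphi(0)=\varphi(2/3)=0,\qquad\varphi>0\ \text{ on }(0,2/3).\tag{A.2}$$

The two values are immediate. The derivative $1-(4\pi/9)\sin\pi s$ equals 1 at $s=0$ and decreases on $[0,1/2]$. It is negative on $[1/2,2/3]$, because there $\sin\pi s\ge\sqrt3/2>9/(4\pi)$. So $\varphi$ first increases and then decreases on $[0,2/3]$, which gives (A.2).

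Let $U$ be balanced. We may take its members to be unit vectors, and we choose weights with $\sum_j\lambda_ju_j=0$. Then $\sum_{j,l}\lambda_j\lambda_l\,u_j'u_l=0$, so

$$\sum_{j,l}\lambda_j\lambda_l\,d(u_j,u_l)=\frac49+\sum_{j,l}\lambda_j\lambda_l\,\varphi\big(d(u_j,u_l)\big).\tag{A.3}$$

If all $d(u_j,u_l)\le2/3$, then (A.2) and (A.3) give

$$Eh_\lambda^2=1-2\sum_{j,l}\lambda_j\lambda_l\,d(u_j,u_l)\le\frac19,$$

and hence $E|h_\lambda|\le1/3$. If instead $d(u_j,u_l)>2/3$ for some pair, let $\nu$ put weight $1/2$ on each of these two vectors. Then $E|h_\nu|=1-d(u_j,u_l)<1/3$.

In both cases the maximum in (2.2) is at least $1/3$, so $\delta(G)\ge1/3$. The remaining assertions, including $\delta(G)\le1/3$, follow from Theorems 1(a) and 2(a). ∎

### Proof of Theorem 4

(a) For $p=2$ use Theorem 1(c). Let $p\ge3$. By invariance we may assume that $x$ is spherically symmetric. A balanced family contains nonzero affine functions $f_j=a_j'x+b_j$, at least two in number, with

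$$\sum_j\lambda_ja_j=0,\qquad\sum_j\lambda_jb_j=0,\qquad\lambda_j>0.$$

Either all $b_j$ vanish or both signs occur. So we can split the indices into nonempty sets $P$ and $N$, with $b_j\ge0$ on $P$ and $b_j\le0$ on $N$. The vectors $\sum_P\lambda_ja_j$ and $\sum_N\lambda_ja_j$ are opposite, so their inner product is nonpositive. Hence there are two members, say $f_1$ and $f_2$, with

$$b_1\ge0\ge b_2,\qquad a_1'a_2\le0.$$

We show that their signs agree with probability at most $1/2$. Project $x$ on a plane containing $a_1$ and $a_2$, and condition on the length of the projection, which is almost surely positive. The projection is then uniform on a circle. On this circle, $I=\{f_1<0\}$ is an arc centered in the direction $-a_1$, and $J=\{f_2>0\}$ is an arc centered in the direction $a_2$. Their half-angles $\alpha_1,\alpha_2$ and the angle $\omega$ between their centers all lie in $[0,\pi/2]$. (If some $a_i=0$, the corresponding arc is empty and we take $\omega=0$.)

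Up to a null set, the signs agree exactly on the symmetric difference of $I$ and $J$. Comparing the endpoints of $[-\alpha_1,\alpha_1]$ and $[\omega-\alpha_2,\omega+\alpha_2]$, we see that its angular length is at most

$$|\omega-\alpha_2+\alpha_1|+|\omega+\alpha_2-\alpha_1|=2\max(\omega,|\alpha_1-\alpha_2|)\le\pi.$$

So weights $1/2$ on $f_1$ and $f_2$ give $E|h|\le1/2$. Hence $\delta(G)\ge1/4$, and (3.2) follows from Theorem 1(a).

(b) The residual of any fit is a nonzero trigonometric polynomial of degree 2. It therefore has 0, 2, or 4 sign changes on the circle. Every sign pattern with at most two changes is, up to finitely many points, that of an affine function of $x$. In the first two cases the depth is thus zero. In the third case, reversing the sign on the shortest of the four arcs leaves two changes, so the depth is at most $1/4$. ∎

### Proof of Remark 1

Let $H_k\to H$ weakly, where $H$ has a nondegenerate design. Suppose that $\operatorname{rdepth}(\theta_k,H_k)\ge c>0$ for all $k$. Along a subsequence, $b_k=\theta_k/(1+\|\theta_k\|)$ converges to some $b\in\mathbb B$. For each $u\neq0$ the set $\{(w,y,b):(u'w)r_b\ge0\}$ is closed, so the portmanteau theorem gives $H((u'w)r_b\ge0)\ge c$.

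If $\|b\|=1$, the choice $u=b$ gives $G(b'w=0)\ge c$, which is impossible. Hence $b/(1-\|b\|)$ has depth at least $c$ at $H$. So the limit superior of the maximal depths of the $H_k$ is at most the maximal depth of $H$. ∎

### Proof of Theorem 5

(a) Let $U$ be balanced and put $f_j=u_j'w$. Let $h$ be the point of smallest norm in the convex hull of the $\sigma_{u_j}$ in $L^2(G)$. Then $\langle h,\sigma_{u_j}\rangle\ge\|h\|^2$ for all $j$.

Suppose that $\|h\|>\sqrt{1-\gamma}$. Since $\|\sigma_{u_j}\|=1$, the angle between $h$ and $\sigma_{u_j}$ is less than $\arcsin\sqrt\gamma$. By assumption, the angle between $\sigma_{u_j}$ and $f_j$ is at most $\arccos\sqrt\gamma$. The two angles add up to less than $\pi/2$, so $\langle h,f_j\rangle>0$ for all $j$. This is impossible, because a convex combination of the $f_j$ vanishes. Hence $E|h|\le\|h\|\le\sqrt{1-\gamma}$, which gives (3.3).

(b) The variable $X=u'w$ is constant or has a log-concave density. In the latter case let $M$ be its median. Let $m_+$ and $m_-$ be the conditional means of $|X-M|$ given $X>M$ and given $X<M$. A nonnegative variable $Y$ with a log-concave density satisfies $EY^2\le2(EY)^2$ (Karlin, Proschan, and Barlow 1961). Therefore

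$$\operatorname{var}X\le E(X-M)^2\le m_+^2+m_-^2\le4\big(E|X-M|\big)^2\le4(E|X|)^2.$$

In both cases $EX^2\le5(E|X|)^2$, so (a) applies with $\gamma=1/5$. ∎

### Proof of Theorem 6

The sample is almost surely in general position. So the first inequalities in (4.1) and (4.2) are Theorem 1(b), and it remains to bound $\delta(G_n)$. Write $E_n$ for expectation under $G_n$. The halfspaces $\{u'w>0\}$ form a class of Vapnik–Chervonenkis dimension $p$.

(a) We use the following standard facts (Boucheron, Bousquet, and Lugosi 2005, Section 3).

- The expected Rademacher average of a class of $\pm1$-valued functions of dimension $p$ is $O(\sqrt{p/n})$.
- Taking convex combinations and composing with $|\cdot|$ increase this average by at most a constant factor.
- For functions bounded by 1, with probability at least $1-\eta$ the uniform deviation is at most twice this average plus $O(\sqrt{\log(1/\eta)/n})$.

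Together they give, with probability at least $1-\eta$,

$$\sup_{U,\lambda}\big|\,E_n|h_\lambda|-E|h_\lambda|\,\big|\le C\sqrt{(p+\log(1/\eta))/n}.$$

Every vector admissible for $G_n$ is admissible for $G$, so (4.1) follows from (2.2).

(b) Assume that the line spanned by $w$ is uniform, and keep the notation $d$ and $\varphi$ from the proof of Theorem 3. Let $\mathcal A$ be the class of sets that are determined by the values of three functions $\sigma_u$. By Sauer's lemma, its shatter coefficient satisfies $S(2n)\le256(2n+1)^{3p}$. Put

$$\varepsilon^2=\frac4n\big(\log S(2n)+\log(8/\eta)\big)=O\Big(\frac{p\log n+\log(1/\eta)}n\Big).$$

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. 2005, Section 5.1). They state that, with probability at least $1-\eta$, all $A\in\mathcal A$ satisfy $G(A)-G_n(A)\le\varepsilon\sqrt{G(A)}$ and $G_n(A)-G(A)\le\varepsilon\sqrt{G_n(A)}$. These imply

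$$|G_n(A)-G(A)|\le\varepsilon\sqrt{G(A)}+\varepsilon^2.\tag{A.4}$$

We show that (A.4) forces $\delta(G_n)\ge1/3-O(\varepsilon^2)$. By enlarging $C$ we may assume that $\varepsilon$ is below any fixed positive number. In what follows, $O(\cdot)$ hides absolute constants, and $o(1)$ tends to zero with $\varepsilon$, uniformly in $n$, $p$, and all vectors involved.

Put $d_n(u,v)=G_n(\sigma_u\ne\sigma_v)$ and $\Delta=d_n-d$. By (A.4),

$$|\Delta(u,v)|\le\varepsilon\sqrt{d(u,v)}+\varepsilon^2\le2\varepsilon,\tag{A.5}$$

$$|\Delta(u,v)-\Delta(\tilde u,v)|\le2\varepsilon\sqrt{d(u,\tilde u)}+2\varepsilon^2.\tag{A.6}$$

For (A.6), note that $1\{\sigma_u\ne\sigma_v\}-1\{\sigma_{\tilde u}\ne\sigma_v\}$ is the difference of the indicators of two members of $\mathcal A$, both contained in $\{\sigma_u\ne\sigma_{\tilde u}\}$.

Let $U$ be a balanced family of unit vectors admissible for $G_n$, with $\sum_j\lambda_ju_j=0$. For weights $\nu$ put

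$$D_n(\nu)=\sum_{j,l}\nu_j\nu_l\,d_n(u_j,u_l),$$

and define $D(\nu)$ in the same way from $d$. Then $E_nh_\nu^2=1-2D_n(\nu)$. We must find $\nu$ with $E_n|h_\nu|\le1/3+O(\varepsilon^2)$, so we may assume that $E_n|h_\nu|>1/3$ for all $\nu$. As in the proof of Theorem 3, this gives $d_n<2/3$ for all pairs in $U$ and $D_n(\nu)<4/9$ for all $\nu$. By (A.5),

$$d(u_j,u_l)\le\tfrac23+2\varepsilon\ \text{ for all }j,l,\qquad D(\nu)\le\tfrac49+2\varepsilon\ \text{ for all }\nu.\tag{A.7}$$

The derivative of $\varphi$ exceeds $-1$, so also $\varphi(d(u_j,u_l))\ge-2\varepsilon$ for all pairs.

*Step 1: $U$ contains a nearly equilateral triple.* Draw $u,v,\tilde v$ independently from $U$ with probabilities $\lambda$. By (A.3) and (A.7) we have $E\varphi(d(u,v))\le2\varepsilon$, and hence $E|\varphi(d(u,v))|\le6\varepsilon$. By (A.2), with probability $1-o(1)$ the distance $d(u,v)$ is within $o(1)$ of $0$ or of $2/3$.

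Call a pair *close* if its distance is at most $1/3$. Since $E\cos\pi d(u,v)=0$, a pair is close with probability $1/3+o(1)$. Let $X$ be the number of close pairs among $u,v,\tilde v$. Then $EX=1+o(1)$. Conditioning on $u$ and using Jensen's inequality gives $P(X\ge2)\ge1/9-o(1)$. Therefore

$$P(X\ge1)\le EX-P(X\ge2)\le\tfrac89+o(1).$$

So there are $a_1,a_2,a_3\in U$ whose mutual distances are $2/3+o(1)$. In particular $\|a_1+a_2+a_3\|=o(1)$.

*Step 2: every $u\in U$ is within $o(1)$ of some $a_i$.* Put $T=\sum_i\varphi(d(u,a_i))$. Since $\sum_iu'a_i=o(1)$, we have $\sum_id(u,a_i)=4/3+T+o(1)$. Let $\nu$ put weight $\tau$ on $u$ and $(1-\tau)/3$ on each $a_i$. Uniformly in $\tau\in(0,1)$,

$$D(\nu)=\tfrac49(1-\tau^2)+\tfrac23\tau(1-\tau)\,T+o(1).$$

By (A.7), letting $\tau$ tend to zero slowly with $\varepsilon$ gives $T\le o(1)$. Each term of $T$ is at least $-2\varepsilon$, so each $d(u,a_i)$ is within $o(1)$ of $0$ or of $2/3$. They cannot all be near $2/3$, because $\sum_iu'a_i=o(1)$.

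*Step 3: the choice of weights.* By Step 2, $U$ splits into three clusters $U_1,U_2,U_3$ around the $a_i$. Their $\lambda$-masses $\alpha_i$ satisfy $\|\sum_i\alpha_ia_i\|=o(1)$. Taking inner products with each $a_i$ gives $\alpha_i=1/3+o(1)$.

Let $v_i$ and $\tilde v_i$ be drawn from $U_i$ with probabilities $\lambda_j/\alpha_i$, all six independently. Put

$$b_i=\frac{Ev_i}{\|Ev_i\|},\qquad s_i=d(v_i,b_i),\qquad\rho=\sum_{i=1}^3Es_i.$$

Then $\|b_i-a_i\|=o(1)$, all values of $s_i$ are $o(1)$, and $Ev_i=(E\cos\pi s_i)\,b_i$. Let $\nu$ be the average of the distributions of $v_1,v_2,v_3$, so that

$$9D_n(\nu)=\sum_iE\,d_n(v_i,\tilde v_i)+2\sum_{i<j}E\,d_n(v_i,v_j).\tag{A.8}$$

*Within a cluster.* Let $Q$ be the orthogonal projection on $b_i^\perp$. Since $EQ\tilde v_i=0$, Jensen's inequality gives

$$\pi E\,d(v_i,\tilde v_i)\ge E\|Qv_i-Q\tilde v_i\|\ge E\|Qv_i\|=E\sin\pi s_i\ge2Es_i.$$

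Also $E\,d(v_i,\tilde v_i)\le2Es_i$ by the triangle inequality. With (A.5) and the concavity of the square root, we get

$$\sum_iE\,d_n(v_i,\tilde v_i)\ge\frac2\pi\rho-O(\varepsilon\sqrt\rho+\varepsilon^2).\tag{A.9}$$

*Between clusters.* For $i\ne j$ we have $b_i'b_j=-1/2+o(1)$ and $|v_i'v_j-b_i'b_j|\le\pi(s_i+s_j)$. Since $Es_i^2=o(1)\rho$, it follows that

$$E(v_i'v_j-b_i'b_j)^2=o(1)\rho,$$

$$E\,v_i'v_j=(E\cos\pi s_i)(E\cos\pi s_j)\,b_i'b_j=b_i'b_j+o(1)\rho.$$

Taylor's formula for $\arccos$ near $-1/2$ now gives $E\,d(v_i,v_j)=d(b_i,b_j)+o(1)\rho$. Applying (A.6) twice, we obtain

$$E\,d_n(v_i,v_j)\ge d_n(b_i,b_j)-o(1)\rho-O(\varepsilon\sqrt\rho+\varepsilon^2).\tag{A.10}$$

*The centers.* The triple $b_1,b_2,b_3$ is balanced, because $\sum_i\alpha_iEv_i=0$. So the set where the three $\sigma_{b_i}$ agree has $G$-probability zero, and by (A.4) its $G_n$-probability is at most $\varepsilon^2$. Outside this set exactly two of the three pairs disagree. Hence

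$$\sum_{i<j}d_n(b_i,b_j)\ge2-2\varepsilon^2.\tag{A.11}$$

Substituting (A.9)–(A.11) in (A.8) gives, for small $\varepsilon$,

$$9D_n(\nu)\ge4+\frac\rho2-O(\varepsilon\sqrt\rho+\varepsilon^2)\ge4-O(\varepsilon^2).$$

Thus $E_nh_\nu^2\le1/9+O(\varepsilon^2)$, and so $E_n|h_\nu|\le1/3+O(\varepsilon^2)$, as required. ∎

### Proof of Theorem 7

The set $\{\theta:\operatorname{rdepth}(\theta,Z_n)\ge p\}$ is bounded. Indeed, suppose that $\|\theta_k\|\to\infty$ and $\theta_k/\|\theta_k\|\to u$. For large $k$ we have $(u'w_i)(y_i-\theta_k'w_i)<0$ whenever $u'w_i\ne0$. By general position, the depth of $\theta_k$ is then at most $p-1$.

Changing $m$ observations changes the depth of any fit by at most $m$. Let $\hat\theta$ be a deepest fit of $Z_n'$. In case (a) the design is unchanged, so $\hat\theta$ has depth at least $n\delta(G_n)$ in $Z_n'$ by Theorem 1(b). Its depth in $Z_n$ is therefore at least $n\delta(G_n)-m\ge p$. In case (b) the maximal depth in $Z_n'$ is at least $n\delta(G_n)-m$. So the depth of $\hat\theta$ in $Z_n$ is at least $n\delta(G_n)-2m\ge p$. ∎
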